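# SMOOTH FEASIBLE ARCS UNDER METRIC SUBREGULARITY CHARACTERIZE THE SECOND-ORDER CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the metric subregularity constraint qualification (MSCQ), every linearized direction of a conic constraint system is tangent to the feasible set. We ask whether it is the velocity of a smooth feasible arc. For the second-order (Lorentz) cone $\mathcal Q$ the answer is yes: one local diffeomorphism, as smooth as the data, carries the whole tangent cone into the feasible set. In dimension at least four, this property characterizes $\mathcal Q$ among proper cones up to linear isomorphism. Every other such cone, polyhedral or not, admits a $\mathcal C^\infty$ system in two variables that satisfies MSCQ and has a tangent line, but has no smooth feasible arc tangent to that line. We also give an explicit necessary and sufficient condition for MSCQ of a nonlinear constraint generated by $\mathcal Q$.

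## 1 Introduction

We study constraint systems
$$\Gamma:=\{x\in\mathbb R^n\mid \Phi(x)\in K\},\tag{1.1}$$
where $K$ is a closed convex cone in a Euclidean space $E$ and $\Phi:\mathbb R^n\to E$ is at least $\mathcal C^2$-smooth. The principal case is the *second-order cone*
$$\mathcal Q:=\{s=(s_0,s_r)\in\mathbb R\times\mathbb R^m\mid \|s_r\|\le s_0\}.$$

Hang, Mordukhovich and Sarabi [7] developed the second-order analysis of (1.1) with $K=\mathcal Q$ under MSCQ alone. Their graphical derivative formula was later extended to large classes of cones [6, 13], so it does not depend on the special geometry of $\mathcal Q$.

These works use sequences of feasible points, whereas the classical theory of Lyusternik, Kuhn and Tucker uses feasible curves. Smooth curves exist under Robinson's constraint qualification (RCQ), and twice differentiable ones exist under the facial constant rank property [1]. Under MSCQ one has parabolic derivability [13], which provides a second-order expansion at the initial point but no regularity elsewhere on the curve. This suggests the following question.

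*Does MSCQ provide smooth feasible arcs in all tangent directions, and does the answer depend on the cone?*

We answer it at the vertex of every proper cone. The arcs always exist if and only if $\dim E\le3$ or $K$ is linearly isomorphic to $\mathcal Q$. For $\mathcal Q$ they exist at all feasible points satisfying MSCQ. Thus the single-cone setting of [7] is exceptional. The property fails for four scalar inequalities, for semidefinite constraints of order at least three, and for products of two second-order cones.

Two further lines of work are related. Chieu, Trang and Yen [5] characterized MSCQ for *affine* constraints generated by $\mathcal Q$, and Section 4 treats the nonlinear case. Our counterexamples are smooth selection problems, which are studied for finitely many linear inequalities in [9, 11]. We claim no priority for the existence of polyhedral obstructions to smooth selection. Our contribution is the positive theorem for $\mathcal Q$ and the exact list of cones for which it holds.

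Section 2 collects preliminaries. Section 3 proves the positive result, and Section 4 describes MSCQ for $\mathcal Q$. The main theorem is in Section 5. Sections 6 and 7 contain examples and concluding remarks.

A cone is *proper* if it is closed, convex, pointed, and has nonempty interior. We write $K^\circ$ for the polar cone, $\Pi_C$ for the metric projection onto a closed convex set $C$, and $\mathbb B$ for the closed unit ball. As in [7], $\hat s:=(-s_0,s_r)$. A *form* is a homogeneous polynomial mapping. The order $k$ ranges over $2,3,\dots,\infty,\omega$, where $\mathcal C^\omega$ means real analytic.

## 2 Preliminaries from Variational Analysis and Convex Geometry

The tangent cone $T_\Gamma(\bar x)$ consists of the limits of $(x_j-\bar x)/t_j$ with $x_j\in\Gamma$ and $t_j\downarrow0$. System (1.1) satisfies *MSCQ* at $\bar x\in\Gamma$ if there is $\kappa>0$ such that
$$\operatorname{dist}(x;\Gamma)\le\kappa\operatorname{dist}(\Phi(x);K)\quad\text{for all }x\text{ near }\bar x.$$
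This property does not depend on the inner product in $E$.

**Definition 2.1 (Lyusternik chart).** A *$\mathcal C^k$ Lyusternik chart* of $\Gamma$ at $\bar x$ is a $\mathcal C^k$ mapping $\Psi:U\to\mathbb R^n$, defined on a neighborhood $U$ of $0\in\mathbb R^n$, such that
$$\Psi(0)=\bar x,\qquad\nabla\Psi(0)=I,\qquad\Psi\big(T_\Gamma(\bar x)\cap U\big)\subset\Gamma.$$

Given such a chart and $v\in T_\Gamma(\bar x)$, the $\mathcal C^k$ arc $t\mapsto\Psi(tv)$ is feasible for small $t\ge0$ and has initial velocity $v$.

When $\Phi(\bar x)=0$, we put
$$A:=\nabla\Phi(\bar x),\qquad L:=\operatorname{rge}A,\qquad\lambda(x):=\Phi(x)-\Pi_K(\Phi(x)).$$
Then $T_\Gamma(\bar x)\subset A^{-1}(K)$, and Moreau's decomposition gives
$$\lambda(x)\in K^\circ,\qquad\langle\lambda(x),\Phi(x)\rangle=\|\lambda(x)\|^2.\tag{2.1}$$
The next lemma is a special case of known slope criteria for error bounds [8, 10]. We include its short proof.

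**Lemma 2.2 (residual criterion for MSCQ).** *Let $\Phi(\bar x)=0$. Then MSCQ holds at $\bar x$ if and only if there is $c>0$ with*
$$\|\Pi_L\lambda(x)\|\ge c\|\lambda(x)\|\quad\text{for all }x\text{ near }\bar x.\tag{2.2}$$

**Proof.** Since $\ker A^*=L^\perp$, we may replace $\Pi_L$ by $A^*$ in (2.2).

Assume MSCQ. Take $x\notin\Gamma$ near $\bar x$, let $x'$ be a nearest point of $\Gamma$, and write $\lambda=\lambda(x)$. Then $\|x-x'\|\le\kappa\|\lambda\|$. By (2.1) and the strict differentiability of $\Phi$,
$$\|\lambda\|^2\le\langle\lambda,\Phi(x)-\Phi(x')\rangle\le\Big(\|A^*\lambda\|+\frac{\|\lambda\|}{2\kappa}\Big)\kappa\|\lambda\|.$$
Hence $\|A^*\lambda\|\ge\|\lambda\|/(2\kappa)$.

Conversely, suppose that $\|A^*\lambda(x)\|\ge c\|\lambda(x)\|$ near $\bar x$. Off $\Gamma$, the function $d(x):=\|\lambda(x)\|$ has gradient $\nabla\Phi(x)^*\lambda(x)/\|\lambda(x)\|$, whose norm is at least $c/2$ in some closed ball around $\bar x$. Let $x'$ minimize $d+\frac c4\|\cdot-x\|$ on that ball. Then $\|x'-x\|\le4d(x)/c$, so $x'$ is interior to the ball when $x$ is close to $\bar x$. The gradient bound forces $x'\in\Gamma$, which proves MSCQ. $\square$

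We also use two classical characterizations of ellipsoids. Neither requires smoothness, strict convexity, or symmetry; see the survey [15].

**(E1)** (Blaschke–Marchaud [12].) Let $B\subset\mathbb R^3$ be a convex body. Suppose that for each line $\ell$ through the origin there is a plane $H$, not parallel to $\ell$, with $(B\cap H)+\ell=B+\ell$. Then $B$ is an ellipsoid.

**(E2)** (See [4, §16].) A convex body of dimension at least three is an ellipsoid if all its planar sections through interior points are ellipses.

## 3 Smooth Lyusternik Theorem for Second-Order Cone Constraints

Call a closed convex cone $K$ *split* if every subspace $L_0$ with $L_0\cap K=\{0\}$ is the kernel of a linear projection $R$ satisfying $R(K)\subset K$.

**Lemma 3.1 (split cones).** *The cone $\mathcal Q$ and all proper cones of dimension at most three are split.*

**Proof.** For $L_0=\{0\}$ take $R=I$. Assume now that $L_0\neq\{0\}$.

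**Case 1:** $K=\mathcal Q$. Put $[s,s']:=\langle\hat s,s'\rangle$, so that $[s,s]\le0$ exactly on $\mathcal Q\cup(-\mathcal Q)$. This bilinear form is positive definite on $L_0$. Hence $E=W\oplus L_0$, where $W$ is the $[\cdot,\cdot]$-orthogonal complement of $L_0$. Let $R$ project onto $W$ along $L_0$.

For $0\ne s\in\mathcal Q$ and $\tau\in[0,1]$, the vector $s_\tau:=Rs+\tau(s-Rs)$ is nonzero and satisfies $[s_\tau,s_\tau]\le[s,s]\le0$. By connectedness this segment stays in $\mathcal Q$. Thus $Rs\in\mathcal Q$.

**Case 2:** $\dim E\le3$. The image of $K$ in $E/L_0$ is a proper cone of dimension one or two, so it is generated by a basis of $E/L_0$. Choosing preimages of this basis in $K$ defines a linear right inverse of the quotient map. Composing it with the quotient map gives $R$. $\square$

**Theorem 3.2 (Lyusternik charts under MSCQ).** *Let $K$ be split, let $\Phi$ be of class $\mathcal C^k$ with $\Phi(\bar x)=0$, and let MSCQ hold at $\bar x$. Then $\Gamma$ has a $\mathcal C^k$ Lyusternik chart at $\bar x$.*

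**Proof.** Put $F:=L\cap K$ and $S:=\operatorname{span}F$, and write $L=S\oplus L_0$. Then $L_0\cap K=\{0\}$. Let $R$ be a projection with kernel $L_0$ that preserves $K$, and let $W$ be its range.

For $s\in F$ we have $Rs\in L\cap K=F$, so $s-Rs\in S\cap L_0=\{0\}$. Hence $S\subset W$ and $L\cap W=S$.

**Step 1:** *The residual on $M:=\Phi^{-1}(W)$.* Choose the inner product in $E$ so that $W\perp L_0$. If $s\in W$, then $R\Pi_K(s)$ belongs to $K$ and is at least as close to $s$ as $\Pi_K(s)$. Therefore $\Pi_K(s)\in W$. It follows that $\lambda(x)\in W$ for $x\in M$, and Lemma 2.2 gives
$$\|\Pi_S\lambda(x)\|=\|\Pi_L\lambda(x)\|\ge c\|\lambda(x)\|\quad\text{for }x\in M\text{ near }\bar x.$$
Pick $f\in\operatorname{ri}F$ and $r>0$ with $f+(r\mathbb B\cap S)\subset F$. Since $\lambda(x)\in K^\circ$, we obtain
$$\langle\lambda(x),f\rangle\le-r\|\Pi_S\lambda(x)\|\le-rc\|\lambda(x)\|\quad\text{for }x\in M\text{ near }\bar x.\tag{3.1}$$
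The case $F=\{0\}$, $f=0$ is allowed here.

**Step 2:** *Construction of the chart.* The operator $(I-R)A$ maps $\mathbb R^n$ onto $L_0$. Thus $M$ is a $\mathcal C^k$ manifold near $\bar x$, with tangent space $X:=A^{-1}(S)$ at $\bar x$. The implicit function theorem provides a $\mathcal C^k$ map $h$ from a neighborhood of $0$ in $X$ into $M$ such that
$$h(0)=\bar x,\qquad\nabla h(0)v=v,\qquad\|\Phi(h(v))-Av\|\le C\|v\|^2.$$
Choose $z\in X$ with $Az=f$, put $\mu:=4C/(rc)$, and define
$$\Psi(v+v'):=h\big(v+\mu\|v\|^2z\big)+v'\quad\text{for small }v\in X,\ v'\in X^\perp.$$
This map is $\mathcal C^k$, with $\Psi(0)=\bar x$ and $\nabla\Psi(0)=I$.

Let $v\in A^{-1}(K)\subset X$ be small and put $x:=\Psi(v)\in M$. Then $\Phi(x)$ lies within $4C\|v\|^2$ of $Av+\mu\|v\|^2f$. By (2.1) and (3.1),
$$\|\lambda(x)\|^2=\langle\lambda(x),\Phi(x)\rangle\le(4C-\mu rc)\|v\|^2\|\lambda(x)\|=0.$$
Hence $x\in\Gamma$. Since $T_\Gamma(\bar x)\subset A^{-1}(K)$, the map $\Psi$ is a Lyusternik chart. $\square$

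**Corollary 3.3 (charts for second-order cone constraints).** *Let $K=\mathcal Q$ and let $\Phi$ be of class $\mathcal C^k$. Then $\Gamma$ has a $\mathcal C^k$ Lyusternik chart at every feasible point $\bar x$ where MSCQ holds.*

**Proof.** If $\Phi(\bar x)=0$, apply Theorem 3.2. If $\Phi(\bar x)\in\operatorname{int}\mathcal Q$, use a translation. Otherwise $\varphi:=\Phi_0-\|\Phi_r\|$ vanishes at $\bar x$ and is $\mathcal C^k$ nearby, where
$$\sqrt2\operatorname{dist}(\Phi(x);\mathcal Q)=\operatorname{dist}(\varphi(x);\mathbb R_+).$$
Apply Theorem 3.2 to $\varphi$ and $\mathbb R_+$. $\square$

## 4 Description of Metric Subregularity for the Second-Order Cone

We next determine exactly when the hypothesis of Corollary 3.3 holds. At nonzero boundary points of $\mathcal Q$, Lemma 2.2 applied to $\varphi$ shows that MSCQ holds if and only if $\nabla\varphi(\bar x)\ne0$ or $\bar x\in\operatorname{int}\Gamma$. At the vertex with $A=0$, it holds if and only if $\bar x\in\operatorname{int}\Gamma$. The following theorem covers the remaining boundary cases.

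**Theorem 4.1 (MSCQ at the vertex of $\mathcal Q$).** *Let $K=\mathcal Q$, $\Phi(\bar x)=0$, and $A\ne0$. Exactly one of the following cases occurs.*

**(i)** *$L\cap\operatorname{int}\mathcal Q\ne\emptyset$. Then RCQ holds, and hence so does MSCQ.*

**(ii)** *$L\cap\mathcal Q=\{0\}$. Then MSCQ holds if and only if there is $\theta\in(0,1)$ such that, for all $x$ near $\bar x$,*
$$A^*\widehat{\Phi(x)}=0\ \Longrightarrow\ \|\Phi_r(x)\|\le\theta\,\Phi_0(x).\tag{4.1}$$

**(iii)** *$L\cap\mathcal Q=\mathbb R_+(1,e)$ with $\|e\|=1$. Put $s_\pm:=s_0\pm\langle e,s_r\rangle$ and $s_\perp:=s_r-\langle e,s_r\rangle e$. Then MSCQ holds if and only if $\operatorname{rank}A=1$ and there is $\rho>0$ such that, for all $x$ near $\bar x$,*
$$\Phi_+(x)\ge\rho\|\Phi_\perp(x)\|\ \Longrightarrow\ x\in\Gamma.\tag{4.2}$$

**Proof.** The alternatives are exhaustive because the sum of two nonproportional vectors of $\mathcal Q$ is interior. Assertion (i) is standard. For the others we use the formula
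$$s-\Pi_{\mathcal Q}(s)=\begin{cases}s&\text{if }s\in-\mathcal Q,\\[2pt] \tfrac12(\|s_r\|-s_0)\big(-1,\,s_r/\|s_r\|\big)&\text{if }|s_0|\le\|s_r\|\ne0.\end{cases}\tag{4.3}$$

**Case (ii).** The subspace $W:=\{s\mid A^*\hat s=0\}$ is the $[\cdot,\cdot]$-orthogonal complement of $L$. After a linear change of coordinates preserving $\mathcal Q$, we can write $s=(g,y)\in W\times L$ with $g=(g_0,g_r)$ and
$$\mathcal Q=\{(g,y)\mid g_0\ge0,\ \Delta(g)\ge\|y\|^2\},\qquad\Delta(g):=g_0^2-\|g_r\|^2.$$
This change does not affect the existence of $\theta$ in (4.1). Indeed, the condition says that the nearby values of $\Phi$ lying in $W$ belong to one closed subcone of $\{0\}\cup\operatorname{int}\mathcal Q$.

The $L$-component of $\Phi$ is a submersion. Hence there are local coordinates $x=(u,y)$ centered at $\bar x$ in which $\Phi(u,y)=(G(u,y),y)$ and $\nabla G(0)=0$. By (4.3), at an infeasible point the ratio $\|\Pi_L\lambda\|/\|\lambda\|$ lies between $\|y\|/(\sqrt2\|\Phi\|)$ and $\|y\|/\|\Phi\|$. Thus MSCQ means that, for some $c\in(0,1]$,
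$$\|y\|\ge c\|\Phi(u,y)\|\quad\text{for all infeasible }(u,y)\text{ near }0.\tag{4.4}$$

Assume (4.1). Then $\Phi(u,0)+\delta\|\Phi(u,0)\|\mathbb B\subset\mathcal Q$ for some $\delta>0$ and all small $u$. Also $\|\Phi(u,y)-\Phi(u,0)\|\le2\|y\|$ near $0$. An infeasible point therefore satisfies $2\|y\|>\delta\|\Phi(u,0)\|$, and so $\|\Phi(u,y)\|\le(2+2/\delta)\|y\|$. This is (4.4).

Conversely, assume (4.4) and put $\delta:=c/2$. Near $0$ we have
$$\|G(u,y)-G(u,0)\|\le\delta\|y\|/6.$$
Take a small $u$ and put $g:=G(u,0)$. There is nothing to prove if $g=0$. Otherwise choose $y$ with $\|y\|=\delta\|g\|$. Both $(u,0)$ and $(u,y)$ violate the inequality in (4.4), so both are feasible. Hence $g_0\ge0$ and
$$\Delta(g)\ge\Delta(G(u,y))-\|G(u,y)-g\|\,\|G(u,y)+g\|\ge\delta^2\|g\|^2-\tfrac12\delta^2\|g\|^2.$$
This yields (4.1) with $\theta=(1-\delta^2/2)^{1/2}$.

**Case (iii).** By separation, $L$ is orthogonal to $\nu:=(-1,e)/\sqrt2$. This is the only unit vector of $-\mathcal Q$ orthogonal to $L$. By Lemma 2.2, MSCQ fails exactly when
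$$\lambda(x_j)/\|\lambda(x_j)\|\to\nu\quad\text{for some infeasible }x_j\to\bar x.\tag{4.5}$$

If $\operatorname{rank}A\ge2$, then $L$ contains $(0,e')$ for some nonzero $e'\perp e$. Choose $v_\tau$ with $Av_\tau=(1,e+\tau e')$. Taking $x=\bar x+tv_\tau$, and letting first $t\downarrow0$ and then $\tau\downarrow0$, gives (4.5) by (4.3). So assume that $\operatorname{rank}A=1$. Note that
$$s\in\mathcal Q\iff s_+\ge0,\quad s_-\ge0,\quad s_+s_-\ge\|s_\perp\|^2.$$

Suppose that (4.2) fails for every $\rho$. Then there are infeasible $x_j\to\bar x$ such that $s^j:=\Phi(x_j)/\|\Phi(x_j)\|$ satisfies $s^j_+\ge j\|s^j_\perp\|$. Infeasibility gives $s^j_-\le\|s^j_\perp\|/j$. Every cluster point $s$ thus has $s_\perp=0$ and $s_+\ge0\ge s_-$, so $s^j_r/\|s^j_r\|\to e$. Since $s^j\notin-\operatorname{int}\mathcal Q$, formula (4.3) yields (4.5).

Suppose finally that both (4.2) and (4.5) hold, and define $s^j$ as before. By Moreau's decomposition, every cluster point of $s^j$ has the form $\sigma(1,e)+\tau\nu$ with $\sigma,\tau\ge0$. Condition (4.2) gives $s^j_+<\rho\|s^j_\perp\|$, which forces $\sigma=0$. Hence $s^j\to\nu$.

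Choose $z$ with $Az=(1,e)$ and put $x_j':=x_j+\|\Phi(x_j)\|z$. Strict differentiability gives
$$\Phi(x'_j)/\|\Phi(x_j)\|\to\nu+(1,e).$$
This limit has $s_+>0$, $s_\perp=0$ and $s_-<0$. Thus $x_j'$ violates (4.2) for large $j$, a contradiction. $\square$

For affine $\Phi$, condition (4.1) is automatic, and so is (4.2) when $\operatorname{rank}A=1$. This recovers the vertex case of the characterization in [5].

## 5 Characterization of the Second-Order Cone by Smooth Feasible Arcs

We now show that no other proper cone satisfies the conclusion of Theorem 3.2.

**Theorem 5.1 (cones for which MSCQ yields smooth arcs).** *Let $K\subset E$ be a proper cone. Call $\Phi$ admissible if $\Phi(0)=0$ and (1.1) satisfies MSCQ at $0$. The following are equivalent.*

**(a)** *Either $\dim E\le3$, or $K$ is linearly isomorphic to a second-order cone.*

**(b)** *For all $n$ and $k$, every admissible $\mathcal C^k$ mapping $\Phi:\mathbb R^n\to E$ yields a $\mathcal C^k$ Lyusternik chart at $0$.*

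**(c)** *For every admissible $\mathcal C^\infty$ mapping $\Phi:\mathbb R^2\to E$ and every $v\in T_\Gamma(0)$, there is a $\mathcal C^\infty$ arc $\xi:[0,\varepsilon)\to\Gamma$ with $\xi(0)=0$ and $\xi'(0)=v$.*

**(d)** *Every admissible polynomial mapping $\Phi:\mathbb R^3\to E$ yields a $\mathcal C^\infty$ Lyusternik chart at $0$.*

**(e)** *Every admissible polynomial mapping $\Phi:\mathbb R^7\to E$ of degree at most four yields a $\mathcal C^4$ Lyusternik chart at $0$.*

**Proof.** Lemma 3.1 and Theorem 3.2 give (a)$\Rightarrow$(b), and (b) implies (c), (d) and (e). Assume that (a) fails. We disprove the last three statements in six steps.

**Step 1:** *A four-point obstruction.* A compact base of $K$ has dimension at least three and is not an ellipsoid. By (E2), it has a three-dimensional section $B$ through a relative interior point that is not an ellipsoid. The space $V:=\operatorname{span}B$ has dimension four and meets $\operatorname{int}K$.

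Let $w\neq0$ be parallel to $\operatorname{aff}B$. A projection of $V$ with kernel $\mathbb Rw$ preserves $\operatorname{aff}B$. If it also preserves $K\cap V$, it maps $B$ along $w$ onto a planar section of $B$. By (E1), we can therefore choose $w$ so that no such projection preserves $K\cap V$. Note that $\mathbb Rw\cap K=\{0\}$.

Write $V=W\oplus\mathbb Rw$, and let $P\subset W$ be the image of $K\cap V$ along $w$. It is a proper cone in $W$, and its interior is taken in $W$. For $p\in P$ write
$$\{y\in\mathbb R\mid p+yw\in K\}=[\alpha(p),\beta(p)].$$
Then $\alpha$ is sublinear and $\beta$ is superlinear. Since $\pm w\notin K$, there is $C_0$ with $|y|\le C_0\operatorname{dist}(yw;K)$ for all $y$. Consequently,
$$p+yw\in K\ \Longrightarrow\ |y|\le C_0\|p\|.\tag{5.1}$$

No linear functional $\phi$ on $W$ satisfies $\alpha\le\phi\le\beta$ on $\operatorname{int}P$. Otherwise the projection $p+yw\mapsto p+\phi(p)w$ would preserve $K\cap V$. Each $p\in\operatorname{int}P$ confines $\phi$ to a closed slab in the three-dimensional dual of $W$, and three independent slabs have compact intersection. By Helly's theorem, the slabs of some four points $z_1,\dots,z_4\in\operatorname{int}P$ have empty intersection.

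Separate the subspace $\{(\phi(z_i))_i\}\subset\mathbb R^4$ from the box $\prod_i[\alpha(z_i),\beta(z_i)]$. This gives numbers $c_i$ with
$$\sum_ic_iz_i=0,\qquad\sum_{c_i>0}\alpha(c_iz_i)>\sum_{c_i<0}\beta(|c_i|z_i).$$
Both signs occur, because $P$ is pointed. A single positive coefficient would contradict the sublinearity of $\alpha$ together with $\alpha\le\beta$. A single negative coefficient would similarly contradict the superlinearity of $\beta$. So each sign occurs twice, and there are $p_1,p_2,p_1',p_2'\in\operatorname{int}P$ with
$$p_1+p_2=p_1'+p_2',\qquad\gamma:=\alpha(p_1)+\alpha(p_2)-\beta(p_1')-\beta(p_2')>0.\tag{5.2}$$

Call a form $q:\mathbb R^l\to W$ of even degree $D\ge2$ *unliftable* if $q(u)\in\operatorname{int}P$ for all $u\ne0$, but no real form $\eta$ of degree $D$ satisfies $q(u)+\eta(u)w\in K$ for all $u$.

**Step 2:** *There is an unliftable quartic form in six variables.* For $\epsilon\in\{\pm1\}^5$ put $\chi(\epsilon):=\epsilon_1\cdots\epsilon_5$. Assign $p_1$ to eight vertices with $\chi=1$ and $p_2$ to the other eight. Assign $p_1',p_2'$ in the same way to the vertices with $\chi=-1$.

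By (5.2), the coefficient of $\chi$ in the multilinear interpolant of these values is zero. The interpolant thus has degree at most four, and it homogenizes to a quartic form $q_0(u_0,\dots,u_5)$. Fix $a\in\operatorname{int}P$ and set
$$q(u):=q_0(u)+\mu\sum_{i=1}^5(u_i^2-u_0^2)^2\,a.$$
The sum vanishes only on the lines $\mathbb R(1,\epsilon)$, at whose nonzero points $q_0\in\operatorname{int}P$. By compactness of the unit sphere, $q(u)\in\operatorname{int}P$ for all $u\ne0$ when $\mu$ is large. A quartic lift $\eta$ would give the contradiction
$$0=\sum_\epsilon\chi(\epsilon)\eta(1,\epsilon)\ge8\gamma>0.$$

**Step 3:** *There is an unliftable form in two variables.* We use the unboundedness of trigonometric conjugation in $L^1$. Write $\mathcal M$ for the mean over $[0,2\pi]$, and for an integer $J\ge1$ put
$$g(t):=\sum_{i=1}^J\Big(1-\frac i{J+1}\Big)\sin it,\qquad\tilde g(t):=\sum_{i=1}^J\Big(1-\frac i{J+1}\Big)\cos it.$$
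Since $1+2\tilde g$ is the nonnegative Fejér kernel, we have $\mathcal M|\tilde g|\le1$. On the other hand,
$$\pi\mathcal M|g|\ge\mathcal M\big((\pi-t)g\big)=\sum_{i=1}^J\Big(\frac1i-\frac1{J+1}\Big)\to\infty\quad\text{as }J\to\infty.$$
As $\mathcal Mg=0$, the positive and negative parts $g^+$ and $g^-$ have a common mean $G_J$, and $G_J\to\infty$.

Put $\bar p_i:=(p_i+p_i')/2$ and $d:=(p_1-p_1')/2=(p_2'-p_2)/2$. Scale $a\in\operatorname{int}P$ so that $a\pm d\in P$ and the closed unit ball of $W$ around $a$ lies in $\operatorname{int}P$. Choose a $W$-valued trigonometric polynomial $\sigma$ within uniform distance $1$ of the continuous function
$$g^+\bar p_1+g^-\bar p_2+(|\tilde g|+1)a.$$
For an integer $N>\max\{J,\deg\sigma\}$ define
$$p(t):=\sigma(t)+\big(g(t)\cos Nt-\tilde g(t)\sin Nt\big)d.$$
The coefficient of $d$ is a combination of the functions $\sin(N-i)t$ with $1\le i\le J$. Hence $\deg p\le N-1$. Moreover,
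$$p=g^+(\bar p_1+d\cos Nt)+g^-(\bar p_2-d\cos Nt)+r,\tag{5.3}$$
where $r$ is the sum of $|\tilde g|a-\tilde g\,d\sin Nt\in P$ and a vector within distance $1$ of $a$. Thus $r\in\operatorname{int}P$ and $\|r\|\le C_1(|\tilde g|+1)$, with $C_1$ independent of $J$ and $N$. The two vectors in parentheses in (5.3) lie on the segments $[p_i,p_i']$. It follows that $p(t)\in\operatorname{int}P$ for all $t$.

Suppose that a real trigonometric polynomial $y$ of degree at most $N-1$ satisfies $\alpha(p)\le y\le\beta(p)$. Consider the nodes $t_j=j\pi/N$ for $0\le j<2N$. At these nodes (5.3) reads
$$p=g^+p_1+g^-p_2+r\quad(j\text{ even}),\qquad p=g^+p_1'+g^-p_2'+r\quad(j\text{ odd}).$$
At most one of $g^+,g^-$ is nonzero at each node. The function $\alpha$ has a linear minorant that is exact at $p_i$, and $\beta$ has a linear majorant that is exact at $p_i'$, because these points are interior. Hence, with $C_2$ independent of $J$ and $N$,
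$$\begin{aligned}y&\ge g^+\alpha(p_1)+g^-\alpha(p_2)-C_2(|\tilde g|+1)&&\text{at even nodes},\\ y&\le g^+\beta(p_1')+g^-\beta(p_2')+C_2(|\tilde g|+1)&&\text{at odd nodes}.\end{aligned}$$

Since $\deg y<N$, the averages of $y$ over the even nodes and over the odd nodes are equal. Now fix $J$ with $\gamma G_J>4C_2$. The corresponding averages of the right-hand sides are Riemann sums, and the first minus the second tends, as $N\to\infty$, to a limit at least $\gamma G_J-4C_2>0$. So no such $y$ exists for large $N$.

Fix such an $N$, put $D:=2N-2$, and define
$$q(\rho\cos\vartheta,\rho\sin\vartheta):=\rho^Dp(2\vartheta).$$
This formula identifies trigonometric polynomials of degree at most $N-1$ with binary forms of degree $D$. Therefore $q$ is unliftable.

**Step 4:** *Unliftable forms generate admissible mappings.* Let $q$ be unliftable. We claim that, for some $\kappa$ and all $(u,y)$,
$$\operatorname{dist}\big(y;[\alpha(q(u)),\beta(q(u))]\big)\le\kappa\operatorname{dist}(q(u)+yw;K).\tag{5.4}$$
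For $u=0$ this holds with $\kappa=C_0$. By homogeneity it remains to consider $\|u\|=1$.

The line $q(u)+\mathbb Rw$ meets $\operatorname{int}K$, since $V\cap\operatorname{int}K$ projects onto $\operatorname{int}P$. By compactness there are $r_0>0$, independent of $u$, and numbers $y_u$ with $q(u)+y_uw+r_0\mathbb B\subset K$. Put
$$\delta:=\operatorname{dist}(q(u)+yw;K),\qquad y':=\frac{r_0y+\delta y_u}{r_0+\delta}.$$
Convexity gives $q(u)+y'w\in K$, and $|y-y'|=(\delta/r_0)|y'-y_u|$. By (5.1), $|y'-y_u|$ is bounded uniformly. This proves (5.4).

Consequently, for any smooth mapping $\zeta$ into $\mathbb R^l$ with $\zeta(0)=0$, the mapping
$$\Phi(s,y):=q(\zeta(s))+yw\tag{5.5}$$
is admissible. For each $s$ there is a feasible $y$, and every feasible $y$ satisfies $|y|\le C\|\zeta(s)\|^D$ by (5.1). Thus $T_\Gamma(0)=\{(s,y)\mid y=0\}$.

**Step 5:** *Failure of (d) and (e).* Take $\zeta$ to be the identity in (5.5). If a $\mathcal C^D$ chart existed, the inverse function theorem would give a $\mathcal C^D$ function $y(u)$ near $0$ whose graph lies in $\Gamma$. Since $|y(u)|\le C\|u\|^D$, its Taylor polynomial of order $D$ is the form
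$$\eta(u)=\lim_{t\downarrow0}t^{-D}y(tu).$$
As $K$ is a closed cone, $\eta$ lifts $q$, a contradiction. The forms of Steps 3 and 2 therefore disprove (d) and (e), respectively.

**Step 6:** *Failure of (c).* Let $q$ be an unliftable binary form of degree $D$, and use in (5.5) the $\mathcal C^\infty$ curve
$$\zeta(s):=\big(e^{-1/|s|}\sin(1/|s|),\ e^{-1/s^2}\big),\qquad\zeta(0):=0.\tag{5.6}$$
We show that no feasible $\mathcal C^{D+1}$ arc leaves the origin with nonzero velocity. Otherwise, by symmetry and reparametrization, there is a $\mathcal C^{D+1}$ function $y$ on some interval $[0,\varepsilon]$ with $q(\zeta(s))+y(s)w\in K$. Put
$$s_j:=\frac1{2\pi j},\qquad\delta_j:=e^{-1/s_j^2},\qquad h_j:=\frac{\delta_j}{\zeta_1'(s_j)}=-s_j^2e^{1/s_j}\delta_j.$$
Since $h_j=o(s_j^3)$, both $1/s$ and $1/s^2$ vary by $o(1)$ when $s=s_j+h_j\tau$ and $\tau$ stays bounded. Together with $\zeta_1(s_j)=0$, this gives
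$$\delta_j^{-1}\zeta(s_j+h_j\tau)\to(\tau,1)\quad\text{locally uniformly in }\tau\in\mathbb R.$$

By (5.1), the functions $y_j(\tau):=\delta_j^{-D}y(s_j+h_j\tau)$ are locally uniformly bounded. Furthermore,
$$|y_j^{(D+1)}|\le C|h_j|^{D+1}\delta_j^{-D}\le Ce^{(D+1)/s_j-1/s_j^2}\to0.$$
By Taylor's formula, a subsequence converges locally uniformly to a polynomial $\eta$ of degree at most $D$. It satisfies $q(\tau,1)+\eta(\tau)w\in K$ for all $\tau$. Since $D$ is even and $K$ is closed, the form $u_2^D\eta(u_1/u_2)$ lifts $q$. This contradiction completes the proof. $\square$

**Remark 5.2 (origins of the ingredients).** The use of a linear relation among point evaluations in Step 2 follows Hilbert's construction of nonnegative forms that are not sums of squares; see [2]. The convexity estimate in Step 4 is Robinson's [14]. Taylor forms and flat oscillating functions, used in Steps 5 and 6, are familiar obstructions in the theory of smooth square roots and sums of squares [3].

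## 6 Examples

**Example 6.1 (MSCQ without RCQ).** Let $\Phi(u,y)=(u^2,\theta u^2,y)\in\mathbb R^3$ and $K=\mathcal Q$. By Theorem 4.1(ii), MSCQ holds at the origin exactly when $|\theta|<1$. The feasible set is then the cusp
$$|y|\le\sqrt{1-\theta^2}\,u^2.$$
Here RCQ fails and the rank of $\nabla\Phi$ is not locally constant, so Corollary 3.3 applies outside both classical settings.

The system in [7, Example 6.1] falls under Theorem 4.1(iii). There $\Gamma=\{x_2\ge0\}$, $\Phi_+=\sqrt2x_1^2+2x_2$ and $\|\Phi_\perp\|=\sqrt2x_1^2$, so (4.2) holds with $\rho=1$.

**Example 6.2 (Abadie's condition does not suffice).** Let $\Phi(u,y)=(y^2-u^3,0)$ and $K=\mathcal Q$. The tangent and linearized cones at the origin both equal $\mathbb R^2$. A feasible arc with velocity $(1,0)$ must satisfy $|y|\ge u^{3/2}$, so it cannot be $\mathcal C^2$.

**Example 6.3 (two second-order cones).** Let $K$ be the product of two planar second-order cones, which is isomorphic to $\mathbb R^4_+$. Consider the system
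$$|u_1^2-u_2^2|\le\tfrac34\|u\|^2+y,\qquad|2u_1u_2|\le\tfrac34\|u\|^2-y.$$
It has the form $q(u)+yw\in K$ with $q$ quadratic. For each $u\ne0$ it has a strict solution $y$, since the left-hand sides add up to at most $\sqrt2\|u\|^2<\frac32\|u\|^2$.

A quadratic solution $y=\eta(u)$ would be at least $1/4$ at $(1,0)$ and $(0,1)$, and at most $-1/4$ at $(1,\pm1)/\sqrt2$. Its trace would then be both positive and negative. Thus $q$ is unliftable with $D=2$.

By Steps 4 and 5, this quadratic system satisfies MSCQ and has no $\mathcal C^2$ chart at the origin. By Step 6, substituting (5.6) for $u$ gives a planar $\mathcal C^\infty$ system that satisfies MSCQ and has no feasible $\mathcal C^3$ arc leaving the origin with nonzero velocity.

## 7 Concluding Remarks

In dimension at least four, the second-order cone is the only proper cone, up to linear isomorphism, for which MSCQ guarantees smooth feasible arcs. The geometric reason is that each subspace meeting $\mathcal Q$ only at its vertex is the kernel of a projection preserving $\mathcal Q$.

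The lowest order of smoothness at which the other cones fail remains open. Theorem 5.1(e) shows that charts fail at order four for all of them, and Example 6.3 shows failure at order two for $\mathbb R^4_+$. We do not know whether $\mathcal C^2$ charts already characterize the cones in Theorem 5.1(a), or whether the order $D+1$ at which arcs fail can be chosen independently of the cone.

## References

[1] R. Andreani, G. Haeser, L. M. Mito, H. Ramírez, T. P. Silveira, First- and second-order optimality conditions for second-order cone and semidefinite programming under a constant rank condition, *Math. Program.* 202 (2023), 473–513.

[2] G. Blekherman, Nonnegative polynomials and sums of squares, *J. Amer. Math. Soc.* 25 (2012), 617–635.

[3] J.-M. Bony, F. Broglia, F. Colombini, L. Pernazza, Nonnegative functions as squares or sums of squares, *J. Funct. Anal.* 232 (2006), 137–147.

[4] H. Busemann, *The Geometry of Geodesics*, Academic Press, New York, 1955.

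[5] N. H. Chieu, N. T. Q. Trang, N. T. H. Yen, Revisiting the constant-rank constraint qualification for second-order cone programs, arXiv:2604.00365.

[6] H. Gfrerer, B. S. Mordukhovich, Second-order variational analysis of parametric constraint and variational systems, *SIAM J. Optim.* 29 (2019), 423–453.

[7] N. T. V. Hang, B. S. Mordukhovich, M. E. Sarabi, Second-order variational analysis in second-order cone programming, arXiv:1707.07766.

[8] A. D. Ioffe, Regular points of Lipschitz functions, *Trans. Amer. Math. Soc.* 251 (1979), 61–69.

[9] F. Jiang, G. K. Luli, Smooth solutions to systems of linear inequalities on $\mathbb R$, arXiv:2606.22805.

[10] M. H. Li, K. W. Meng, X. Q. Yang, On error bound moduli for locally Lipschitz and regular functions, *Math. Program.* 171 (2018), 463–487.

[11] G. K. Luli, K. O'Neill, On $C^m$ solutions to systems of linear inequalities, arXiv:2303.14214.

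[12] A. Marchaud, Un théorème sur les corps convexes, *Ann. Sci. École Norm. Sup.* 76 (1959), 283–304.

[13] A. Mohammadi, B. S. Mordukhovich, M. E. Sarabi, Parabolic regularity in geometric variational analysis, *Trans. Amer. Math. Soc.* 374 (2021), 1711–1763.

[14] S. M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM J. Control* 13 (1975), 271–273.

[15] V. Soltan, Characteristic properties of ellipsoids and convex quadrics, *Aequationes Math.* 93 (2019), 371–413.
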